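# Root-$n$ inference for maximum correlation: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a rank-based estimator of maximum correlation for two random variables with continuous margins. It converges at the parametric rate whenever a pair of optimal transformations has $L_2$-smoothness $s>1/4$ on the quantile scale. The convergence is uniform over smoothness balls and requires no joint density and no spectral gap. The threshold is sharp: for $s<1/4$ the minimax rate over sufficiently large balls is $n^{-2s}$ up to logarithmic factors, and the same estimator attains it without knowing $s$. If $s>1/4$ and the largest canonical correlation is simple and isolated, a one-step correction is asymptotically normal and efficient, which yields confidence intervals. For random vectors in $[0,1]^d$ with bounded marginal densities, the threshold for the parametric rate is Sobolev smoothness $d/4$.

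## 1 Introduction

The maximum correlation of two non-constant random variables is

$$
\rho=\rho_{\max}(X,Y)=\sup_{f,g}\ \mathbb E[f(X)g(Y)],\tag{1}
$$

where $f(X)$ and $g(Y)$ have mean zero and variance one (Gebelein, 1941). It satisfies all the axioms of Rényi (1959), but the supremum makes inference difficult.

Holzmann and Klar (2023) therefore replace it by their Lancaster correlation, which uses only the normal scores and their squares. They obtain root-$n$ asymptotics and confidence intervals. On the class of distributions described by Sarmanov and Bratoeva (1967), their coefficient equals $\rho$, because one of these two transformations is optimal. In general it is a lower bound. This raises the question of how much must be known about the optimal transformations before $\rho$ itself can be estimated at the rate $n^{-1/2}$.

Breiman and Friedman (1985) prove consistency results for the ACE algorithm, Burman (1991) gives rates for spline estimators of the transformations, and Fukumizu et al. (2007) show consistency of kernel canonical correlation. Huang and Xu (2019) study finite alphabets. For a related eigenvalue problem, Christensen (2017) proves asymptotic normality of sieve estimators of an isolated eigenvalue. All these methods solve an empirical version of the eigenvalue problem. The usual arguments for a parametric rate then need a Donsker class, or transformations estimated faster than $n^{-1/4}$. On the Sobolev scale both require smoothness $s>1/2$.

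We show that the correct threshold is $s=1/4$. Above it, no further assumption on the dependence is needed. The joint law may be singular, the conditional expectation operator need not be compact, and $\rho$ may be zero or have infinite multiplicity. For piecewise monotone optimal transformations, a moment of order greater than four suffices. This is almost the condition needed for Pearson's coefficient.

The exponent $1/4$ is familiar from smooth integral functionals of a smooth density (Bickel and Ritov, 1988; Birgé and Massart, 1995). General bias corrections for smooth functionals are developed by Robins et al. (2008) and Koltchinskii (2021). Maximum correlation, however, is not differentiable at ties or at independence, and we impose no smoothness on the distribution.

Our method does not maximize an empirical correlation over a large space. It multiplies random matrices, one for each observation, and checks whether a small corner of the product has grown. If the $j$th basis function has weight $\kappa_j$, the variance of an entry of this product is governed by $\sum\kappa_j^2$ rather than $\sum\kappa_j$. The weights $j^{-2s}$ are summable for $s>1/2$, but square summable for $s>1/4$.

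Such products underlie the algorithm of Oja (1982). Jain et al. (2016) analyse their moments, and Lunde et al. (2021) use their Hoeffding decomposition, as we do. Kong and Valiant (2017) use ordered products for unbiased estimation of spectral moments. The new ingredients here are the weighting, a variance bound that depends only on the margins, and the use of the product as a test for the value of $\rho$.

Section 2 introduces the smoothness classes. Section 3 constructs the estimators and gives their asymptotic theory. Section 4 contains the lower bounds and the extension to random vectors, and Section 5 concludes. Proofs are in the appendix.

## 2 Maximum correlation and its optimal transformations

Let $X$ and $Y$ be real-valued with continuous distribution functions. Neither $\rho$ nor the ranks change if we pass to $F_X(X)$ and $F_Y(Y)$, so we take both margins to be uniform on $(0,1)$. A pair $(f,g)$ attaining (1) is called *optimal*. For $0<s\le1/2$ and $R\geq1$ consider the condition

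$$
\omega(f,h)^2:=\int_0^{1-h}\big(f(u+h)-f(u)\big)^2\,du\le R^2h^{2s},\qquad 0<h<1.\tag{2}
$$

Let $\mathcal P$ be the set of all bivariate laws with continuous margins. Let $\mathcal P(s,R)$ consist of those having an optimal pair whose two members satisfy (2).

**Remark 1 (Piecewise monotone transformations).** Suppose that $(0,1)$ splits into finitely many intervals on which $f$ is monotone, and that $\int|f|^p<\infty$ for some $p>2$. Truncate $f$ at $\pm t$, where $t=h^{-1/p}$. The truncated function has total variation $O(t)$, so its squared modulus is $O(t^2h)$. The remainder has squared norm $O(t^{2-p})$. Hence (2) holds with $s=1/2-1/p$, which exceeds $1/4$ if $p>4$.

For asymptotic normality, but not for the rates, we need a gap condition. Given an optimal pair $(f,g)$, let $\rho_2$ be the supremum in (1) over functions uncorrelated with $f(X)$ and $g(Y)$, respectively. The condition is

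$$
\rho_2<\rho.\tag{3}
$$

**Remark 2 (Lancaster distributions).** In the class of Sarmanov and Bratoeva (1967), the canonical variables are the Hermite polynomials of the normal scores. Their correlations are $c_j=\mathbb E[V^j]$ for a random variable with $|V|<1$. The polynomial of degree one or two is optimal. By Remark 1, for each $s<1/2$ the whole class lies in a single $\mathcal P(s,R)$. Since $|c_j|\le\mathbb E|V|^3$ for $j\ge3$, condition (3) holds whenever $|c_1|\ne c_2$.

We shall often use the quadratic form

$$
\mathcal B(f,g)=\rho\,\big(\operatorname{Var}f(X)+\operatorname{Var}g(Y)\big)-2\operatorname{Cov}\big(f(X),g(Y)\big).
$$

It is nonnegative and vanishes at an optimal pair $(f,g)$. That pair therefore lies in its kernel, and for any square-integrable $f_1,g_1$,

$$
\mathcal B(f_1,g_1)=\mathcal B(f_1-f,g_1-g)\le2\operatorname{Var}(f_1-f)+2\operatorname{Var}(g_1-g).\tag{4}
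$$

## 3 Estimation and asymptotic inference

We observe $n$ independent copies of $(X,Y)$, with $n$ large enough for the constructions below. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order of symmetric matrices. Put

$$
w_j=\sqrt j\,(1+\log j),\qquad\text{so that}\qquad \sum_{j\ge1}w_j^{-2}<\infty .
$$

### 3.1 Scores and matrix products

Let $k$ be the largest power of two not exceeding $n/\log^2n$, and let $q=\lceil\log^{3/2}n\rceil$. Set aside a pilot sample of size $kq-1=o(n)$. Its $X$-order statistics of ranks $q,2q,\ldots,(k-1)q$ cut the line into $k$ cells.

For $0\le l\le\log_2k$, group these cells into $2^l$ *blocks of level $l$*, each made of $k2^{-l}$ consecutive cells. For $j=2^l+r<k$ with $0\le r<2^l$, let $\phi_j$ be the Haar function of the $(r+1)$th block of level $l$. It equals $2^{l/2}$ on the left half of the cells of this block, $-2^{l/2}$ on the right half, and zero elsewhere. Define $\psi_j$ in the same way from the $Y$-values.

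**Lemma 1.** *Let $b=32$ and $\delta_n=(\log n)^{-1/4}$. With probability tending to one, uniformly over $\mathcal P$, the pilot sample is such that the following statements hold, together with their analogues for $Y$. Expectations refer to a new observation.*

- **(F1)** $\mathbb E\big(\sum_ja_j\phi_j(X)\big)^2\le b|a|^2$ *for all $a\in\mathbb R^{k-1}$.*
- **(F2)** $\sum_{j\le r}\phi_j(x)^2\le br$ *for all $x$ and all $r<k$.*
- **(F3)** $\sum_j\sqrt{n/j}\,\big(\mathbb E\phi_j(X)\big)^2\le\delta_n$.
- **(F4)** *For every $f$ satisfying (2) there is $f^k=\sum_j\theta_j\phi_j$ such that $\operatorname{Var}(f-f^k)\le bR^2k^{-2s}$ and $\sum_{j\ge r}\theta_j^2\le bR^2r^{-2s}$ for all $r\geq1$.*

From now on we condition on such a pilot sample. Given weights $\kappa_1\ge\cdots\ge\kappa_{k-1}>0$ and a trial value $z\in[0,1]$, define vectors in $\mathbb R^{2(k-1)}$ and a symmetric matrix by

$$
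\xi=\big((\sqrt{\kappa_j}\,\phi_j(X))_j,\,0\big),\qquad
\zeta=\big(0,\,(\sqrt{\kappa_j}\,\psi_j(Y))_j\big),
$$

$$
W=\xi\zeta^\top+\zeta\xi^\top-z\,(\xi\xi^\top+\zeta\zeta^\top).
$$

Let $S=\mathbb EW$ and $\eta=\max(|\mathbb E\xi|^2,|\mathbb E\zeta|^2)$. For a vector $h$, write $f_h(X)=h^\top\xi$ and $g_h(Y)=h^\top\zeta$. Separating covariances from means gives

$$
h^\top Sh=(\rho-z)(\operatorname{Var}f_h+\operatorname{Var}g_h)-\mathcal B(f_h,g_h)+r(h),\qquad |r(h)|\le2\eta|h|^2.\tag{5}
$$

Apart from the small term $r$, the matrix $S$ can thus have a positive eigenvalue only if $\rho>z$. From $N$ new observations we form

$$
\Pi=\Big(I+\frac{W_N}N\Big)\cdots\Big(I+\frac{W_1}N\Big),\qquad \mathbb E\,\Pi=Q^N,\qquad Q=I+\frac SN.\tag{6}
$$

The next bound is the key step. Its assumptions (F1) and (F2) concern only the margins.

**Proposition 2.** *Assume (F1) and (F2), and put*

$$
\tau=\frac{20b^2}{N}\sum_j\kappa_j^2,\qquad \gamma=b\kappa_1(\rho-z)_++2\eta .
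$$

*If $\tau\le1$, then $0\preceq Q\preceq(1+\gamma/N)I$, and for all unit vectors $a,a'$,*

$$
\operatorname{Var}(a^\top Wa')\le N\tau,\qquad \operatorname{Var}(a^\top\Pi a')\le2e^{2\gamma}\tau,\tag{7}
$$

$$
\mathbb E\Big(a^\top\Big[\Pi-Q^N-\frac1N\sum_{t=1}^NQ^{N-t}(W_t-S)Q^{t-1}\Big]a'\Big)^2\le e^{2\gamma}\tau^2.\tag{8}
$$

### 3.2 Rates of convergence

We locate $\rho$ by a nested sequence of intervals. Let $J$ be the smallest positive integer with $\varepsilon_0:=\frac13(\frac23)^J\le n^{-1/2}$, and put $\varepsilon_i=(\frac32)^i\varepsilon_0$. Start from $[0,1]$. For $i=J,J-1,\ldots,1$, the current interval has the form $[\ell,\ell+3\varepsilon_i]$, and stage $i$ proceeds as follows.

1. Compute (6) from $N_i=\lfloor n/(4i^2)\rfloor$ unused observations, with
$$
z=\ell+\varepsilon_i,\qquad \kappa_j=\min\Big(\frac1{\varepsilon_i},\ \frac{\sqrt n}{i^4w_j}\Big).
$$
2. Call the first $i$ coordinates of each half of $\mathbb R^{2(k-1)}$ the *corner*. Let $T_i$ be the maximum of $a^\top\Pi a$ over unit vectors supported on the corner.
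3. If $T_i>1+1/i$, keep $[z,z+2\varepsilon_i]$. Otherwise keep $[\ell,z+\varepsilon_i]$.

Let $\hat\rho$ be the midpoint of the last interval. The stages use fewer than $n/2$ observations in total. The estimator depends only on the ranks and does not involve $s$ or $R$. Since $\xi$ and $\zeta$ have $O(\log n)$ nonzero entries, and only $2i$ columns of $\Pi$ are needed at stage $i$, it can be computed in $O(n\log^2n)$ arithmetic operations.

**Theorem 3.**

*(i) For every $P\in\mathcal P$, $\hat\rho\to\rho$ in probability. Moreover,*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \mathbb P\big(\sqrt n\,(\hat\rho-\rho)>M\big)=0.
$$

*(ii) If $s>1/4$, then for every $R$,*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,R)}\mathbb P\big(\sqrt n\,|\hat\rho-\rho|>M\big)=0.
$$

*(iii) If $s\le1/4$, then for every $R$ there is a constant $C$ such that*

$$
\sup_{P\in\mathcal P(s,R)}\mathbb P\big(|\hat\rho-\rho|>Cn^{-2s}\log^6n\big)\to0.
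$$

### 3.3 Asymptotic normality

To obtain a limit law we split the sample into four parts.

- The first is the pilot sample of Section 3.1.
- The second has size $n_1=\lfloor n/\log n\rfloor$. Let $z$ be the estimator of Theorem 3 computed from this part alone.
- The third also has size $n_1$. Let $m$ be the largest power of two not exceeding $n^{1/8}$. Compute the first pair of sample canonical variables $\hat f=\sum_{j<m}\hat\theta_j'\phi_j$ and $\hat g=\sum_{j<m}\hat\theta_j''\psi_j$, normalized to sample variance one. Put $\hat\theta_j'=\hat\theta''_j=0$ for $j\geq m$.
- From the remaining $N=n-o(n)$ observations compute (6), with $\varepsilon=n^{-1/2}\log^2n$ and $\kappa_j=1/(\varepsilon w_j)$.

With $a=\big((\sqrt{w_j}\,\hat\theta_j')_j,(\sqrt{w_j}\,\hat\theta_j'')_j\big)$, set

$$
\tilde\rho=z+\frac\varepsilon2\big(a^\top\Pi a-|a|^2\big).\tag{9}
$$

Let $\hat\sigma^2$ be the sample variance of $\hat f\hat g-\frac z2(\hat f^2+\hat g^2)$ on the fourth part.

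**Theorem 4.** *Let $P\in\mathcal P(s,R)$ for some $s>1/4$, and suppose that its optimal pair $(f,g)$ satisfies (3). Put*

$$
\Psi(x,y)=f(x)g(y)-\frac\rho2\big(f(x)^2+g(y)^2\big).
$$

*Then $\sigma^2=\mathbb E\,\Psi(X,Y)^2$ is finite, $\hat\sigma^2\to\sigma^2$ in probability, and*

$$
\sqrt n\,(\tilde\rho-\rho)=\frac1{\sqrt n}\sum_{t=1}^n\Psi(X_t,Y_t)+o_{\mathbb P}(1)\ \stackrel{\mathcal L}{\to}\ \mathcal N(0,\sigma^2).
$$

**Remark 3 (Confidence intervals).** If $\sigma>0$ in Theorem 4, the interval $\tilde\rho\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$. Without (3), Theorem 3(ii) gives conservative intervals $\hat\rho\pm M(s,R,\alpha)/\sqrt n$ whose asymptotic coverage is uniform over $\mathcal P(s,R)$. By Theorem 3(i), a lower confidence bound $\hat\rho-M(\alpha)/\sqrt n$ needs no smoothness at all.

**Remark 4 (Efficiency).** The function $\Psi$ is the influence function of the sample Pearson correlation of $f(X)$ and $g(Y)$. Not knowing the optimal transformations therefore costs nothing asymptotically.

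Along a path $dP_t=(1+tu)\,dP$ with $u$ bounded and centred, variance and covariance are bounded quadratic forms depending polynomially on $t$. Under (3), $\rho$ is a simple isolated eigenvalue of these forms. Its derivative at $t=0$ is obtained by holding $(f,g)$ fixed, and equals $\mathbb E[\Psi u]$. Thus $\Psi$ is the efficient influence function in the nonparametric model, and $\tilde\rho$ is efficient in the sense of van der Vaart (1998, Section 25.3).

## 4 Lower bounds and random vectors

Call a sequence $r_n$ a *lower bound* for a class $\mathcal Q$ if there is $c>0$ such that, for all large $n$ and all estimators $\check\rho$,

$$
\sup_{P\in\mathcal Q}\mathbb P\big(|\check\rho-\rho|\ge cr_n\big)\ge\tfrac14 .
$$

**Theorem 5.** *Let $0<s\le1/2$, and let $R$ be sufficiently large, depending on $s$.*

*(i) The sequence $n^{-\min(1/2,\,2s)}$ is a lower bound for $\mathcal P(s,R)$.*

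*(ii) The sequence $n^{-4s/(4s+1)}$ is a lower bound for the subclass of laws that have $\rho_2=0$, a copula density with values in $[1/2,3/2]$, and $\rho\geq a_0$. Here $a_0>0$ is a suitable constant.*

By (i), the exponents in Theorem 3 are optimal. By (ii), the threshold $1/4$ is not an effect of heavy tails, singular laws or ties.

For random vectors, let $\mathcal P_d(s,R,K)$ be the set of laws on $[0,1]^d\times[0,1]^d$ with the following two properties. Both margins have densities bounded by $K\geq1$. Some optimal pair consists of restrictions of functions whose norms in the Sobolev space $H^s(\mathbb R^d)$ are at most $R$. Again no joint density is assumed.

**Theorem 6.** *If $s>d/4$, the procedure of Section 3.2 with centred trigonometric scores satisfies the conclusion of Theorem 3(ii) over $\mathcal P_d(s,R,K)$. If $0<s<d/4$ and $R$ is sufficiently large, then $n^{-4s/(4s+d)}$ is a lower bound for this class, so that the parametric rate is unattainable.*

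## 5 Concluding remarks

The Lancaster correlation recovers maximum correlation when the optimal transformations belong to a known list of two. Our results show that the same rate is available when they merely belong to a smoothness ball with $s>1/4$, and that this exponent cannot be lowered.

The results are asymptotic. We chose the sample splits and weights to keep the proofs short, the resulting constants are large, and we make no claim about performance in moderate samples. We do not know whether a logarithmic factor is necessary for $s\le1/4$. For bounded copula densities and $s<1/4$, there also remains a gap between Theorem 3(iii) and Theorem 5(ii).

# Appendix

Constants $C,c>0$ may change from line to line. They do not depend on $n$ or on the stage $i$.

## Proof of Lemma 1

The lengths of the $k$ cells are distributed as $G_r/\sum_tG_t$, where the $G_r$ are independent gamma variables of shape $q$. We have $\mathbb P(|G_r/q-1|>1/4)\le2e^{-cq}$ and $ke^{-cq}\to0$. So, with probability tending to one, all lengths lie in $[1/(2k),2/k]$. We work on this event.

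Let $\nu$ give mass $1/k$ to each cell. The functions $1,\phi_1,\ldots,\phi_{k-1}$ form an orthonormal basis of $L_2(\nu)$. Comparing the two measures gives

$$
\tfrac12|a|^2\le\operatorname{Var}\Big(\sum_j a_j\phi_j(X)\Big)\le\mathbb E\Big(\sum_j a_j\phi_j(X)\Big)^2\le2|a|^2,\tag{10}
$$

which proves (F1). The squares of the functions of level $l$ sum to $2^l$, which proves (F2).

Let $D_1,D_2$ be the lengths of the two halves of a block of level $l$. They are components of a Dirichlet vector with total parameter $kq$, each having parameter $kq2^{-l-1}$. Hence $\mathbb E(D_1-D_2)^2=2^{-l}/(kq+1)$. The average of $(\mathbb E\phi_j(X))^2$ over pilot samples is therefore $1/(kq+1)$. The left side of (F3) has average at most $2\sqrt{nk}/(kq)=O(\log^{-1/2}n)$, and Markov's inequality gives (F3).

For (F4), let $E_lf$ be the function obtained by averaging $f$ over the blocks $A$ of level $l$. Their lengths lie in $[2^{-l-1},2^{1-l}]$, so

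$$
\|f-E_lf\|_2^2=\sum_A\frac1{2|A|}\iint_{A\times A}\big(f(u)-f(v)\big)^2\,du\,dv
\le2^{l+1}\int_0^{1\wedge 2^{1-l}}\omega(f,h)^2\,dh\le8R^22^{-2sl}.\tag{11}
$$

With $L=\log_2k$, write $E_Lf=\theta_0+\sum_j\theta_j\phi_j$. The first bound in (F4) follows from (11). The sum $\sum_{j\ge2^l}\theta_j^2$ is the squared $L_2(\nu)$-distance of $E_Lf$ from the functions that are constant on blocks of level $l$. It is therefore at most

$$
2\|E_Lf-E_lf\|_2^2\le16R^22^{-2sl}.
$$

Taking $2^l\le r<2^{l+1}$ gives the second bound. ∎

## Proof of Proposition 2

Put $v=\sum_j\kappa_j^2$, and let $(\xi^*,\zeta^*)$ be an independent copy of $(\xi,\zeta)$. Use (F1), and then (F2) with summation by parts, to obtain for every value of $X$

$$
\mathbb E^*\langle\xi,\xi^*\rangle^2\le b\sum_j\kappa_j^2\phi_j(X)^2\le b^2v.\tag{12}
$$

The same bound holds for $\zeta$.

Let $A$ be any of the four tensors $\xi\otimes\xi$, $\xi\otimes\zeta$, $\zeta\otimes\xi$, $\zeta\otimes\zeta$, and let $A^*$ be its independent copy. The matrix $\mathbb E[AA^\top]$ has the same norm as the integral operator on $L_2(P)$ with symmetric kernel $\langle A,A^*\rangle$. By Schur's test, this norm is at most $\sup\mathbb E^*|\langle A,A^*\rangle|$. The kernel is a product of two inner products of the type in (12). The Cauchy–Schwarz inequality therefore gives, whatever the joint law,

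$$
\|\mathbb E[AA^\top]\|\le b^2v.\tag{13}
$$

For two such tensors $A_1,A_2$, another application of Cauchy–Schwarz gives $\|\mathbb E[A_1A_2^\top]\|\le b^2v$.

The matrix $W\otimes W$ is a sum of sixteen terms $A_1A_2^\top$ with coefficients of modulus at most one. Also $\|S\|\le2b\kappa_1\le2b\sqrt v$ by (F1). Hence

$$
V:=\mathbb E[(W-S)\otimes(W-S)]=\mathbb E[W\otimes W]-S\otimes S
$$

satisfies $\|V\|\le20b^2v=N\tau$. Since $\operatorname{Var}(a^\top Wa')=(a\otimes a)^\top V(a'\otimes a')$, the first bound in (7) follows. Moreover $\|S\|\le\sqrt{N\tau}\le N$, and $S\preceq\gamma I$ by (5) and (F1). This proves the claim about $Q$.

Now expand $\Pi=\sum_{D\subset\{1,\ldots,N\}}\Pi_D$. Here $\Pi_D$ has the factor $(W_t-S)/N$ at each position $t\in D$ and the factor $Q$ at the other positions. By independence, the variables $a^\top\Pi_Da'$ are orthogonal. Furthermore, $\mathbb E[\Pi_D\otimes\Pi_D]$ is an ordered product of $|D|$ factors $V/N^2$ and $N-|D|$ factors $Q\otimes Q$. Thus

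$$
\mathbb E(a^\top\Pi_Da')^2=(a\otimes a)^\top\mathbb E[\Pi_D\otimes\Pi_D](a'\otimes a')\le e^{2\gamma}(\tau/N)^{|D|}.
$$

The sum over $|D|\ge1$ is at most $e^{2\gamma}(e^\tau-1)\le2e^{2\gamma}\tau$. The sum over $|D|\ge2$ is at most $e^{2\gamma}(e^\tau-1-\tau)\le e^{2\gamma}\tau^2$. ∎

## Proof of Theorem 3

Consider stage $i$, conditionally on the pilot sample and the earlier stages.

*Fluctuation of the statistic.* The choice of weights and (F3) give $\tau\le Ci^{-6}$ and $\eta\le i^{-4}$. Suppose that $\rho\le z+2\varepsilon_i$, which is the case if the current interval contains $\rho$. Then $\gamma\le2b+2$.

Let $\bar T_i$ be defined like $T_i$, with $Q^N$ in place of $\Pi$. The difference $|T_i-\bar T_i|$ is at most the Frobenius norm of the corner submatrix of $\Pi-Q^N$, which has $4i^2$ entries. For $i$ large enough that $\tau\le1$, (7) and Chebyshev's inequality give

$$
\mathbb P\Big(|T_i-\bar T_i|>\frac1{2i}\Big)\le Ci^4\tau\le Ci^{-2},\tag{14}
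$$

with $C$ depending only on $b$.

*The case $\rho\le z$.* Here $\gamma\le2i^{-4}$, so $\bar T_i\le e^\gamma\le1+1/(2i)$ for $i\ge2$. By (14), the lower interval is kept except with probability $Ci^{-2}$. This step uses no smoothness.

Fix a large $i_1$. Except with probability $C/i_1$, no stage $i\ge i_1$ moves the left endpoint beyond $\rho$. Since the intervals are nested,

$$
\hat\rho\le\rho+3\varepsilon_{i_1}\le\rho+3(3/2)^{i_1}n^{-1/2}.
$$

This proves the second assertion of (i).

*The case $z+\varepsilon_i\le\rho\le z+2\varepsilon_i$.* Let $P\in\mathcal P(s,R)$. Let $f^k,g^k$ be the approximations of its optimal pair from (F4), with coefficient vectors $\theta',\theta''$. Put

$$
\Lambda_n=\sum_{j<k}w_j(\theta_j'^2+\theta_j''^2),\qquad
\beta_i=\frac1{\varepsilon_i}\Big(\frac{i^4\Lambda_n}{\sqrt n}+k^{-2s}\Big).
$$

Let $h$ have coordinates $\theta'_j/\sqrt{\varepsilon_i\kappa_j}$ and $\theta''_j/\sqrt{\varepsilon_i\kappa_j}$, and let $h_0$ be its projection on the corner. Then $f_h=\varepsilon_i^{-1/2}f^k$ and $g_h=\varepsilon_i^{-1/2}g^k$. Since

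$$
\frac1{\varepsilon_i\kappa_j}\le1+\frac{i^4w_j}{\varepsilon_i\sqrt n},
$$

property (F4) gives

$$
|h|^2\le2bR^2+\beta_i,\qquad |h-h_0|^2\le2bR^2i^{-2s}+\beta_i.\tag{15}
$$

By (5),

$$
h^\top Sh\ge\operatorname{Var}f^k+\operatorname{Var}g^k-\varepsilon_i^{-1}\mathcal B(f^k,g^k)-2i^{-4}|h|^2.\tag{16}
$$

By (4) and (F4), $\varepsilon_i^{-1}\mathcal B(f^k,g^k)\le4bR^2\beta_i$. The standard deviations of $f^k$ and $g^k$ are at least $1-(bR^2\beta_i)^{1/2}$. Hence there are $i_0$ and $c_0\in(0,1)$, depending only on $b,s,R$, such that $i\ge i_0$ and $\beta_i\le c_0$ imply

$$
h^\top Sh\ge1,\qquad 2e^{\gamma}|h|\,|h-h_0|\le\tfrac12 .
$$

Bernoulli's inequality gives $Q^N\succeq I+S$, and we have $0\preceq Q^N\preceq e^\gamma I$. Therefore

$$
h_0^\top Q^Nh_0\ge h^\top Q^Nh-2e^\gamma|h|\,|h-h_0|\ge|h|^2+\tfrac12 .
$$

It follows that $\bar T_i\ge1+1/(4bR^2+2)$. After increasing $i_0$, this exceeds $1+2/i$. By (14), the upper interval is kept except with probability $Ci^{-2}$.

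*Conclusion.* If $z<\rho<z+\varepsilon_i$, both possible new intervals contain $\rho$. Suppose now that $i_1\ge i_0$ and that $\beta_i\le c_0$ for all $i_1\le i\le J$. Summing the probabilities that $\rho$ is first lost at stage $i$ gives

$$
\mathbb P\big(|\hat\rho-\rho|>3\varepsilon_{i_1}\big)\le C/i_1+o(1).\tag{17}
$$

The term $o(1)$ comes from Lemma 1 and is uniform in $P$.

By (F4), $\Lambda_n\le C\sum_{2^l<k}(1+l)2^{l(1/2-2s)}$. If $s>1/4$, then $\Lambda_n\le C$ and $k^{-2s}=o(n^{-1/2})$. Thus $\beta_i\le Ci^4(2/3)^i$, and every sufficiently large constant $i_1$ is admissible in (17). This proves (ii).

If $s\le1/4$, then $\Lambda_n\le Cn^{1/2-2s}\log^2n$. Since $J\le C\log n$, we get $\beta_i\le Cn^{-2s}(\log^6n)/\varepsilon_i$. Let $i_1$ be the smallest index for which this bound is at most $c_0$. Then $i_1\to\infty$ and $\varepsilon_{i_1}\le Cn^{-2s}\log^6n$, which proves (iii).

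Finally, let $P\in\mathcal P$ be arbitrary, and fix $\epsilon\in(0,1/3)$. Lipschitz functions are dense in $L_2(0,1)$, so there are standardized Lipschitz functions $f,g$ with $\mathcal B(f,g)\le\epsilon/4$. They satisfy (2) with $s=1/2$ and some $R$. Use them in place of an optimal pair.

The number of stages with $\varepsilon_i\ge\epsilon$ is bounded, and for these stages $i\to\infty$ and $\beta_i\to0$. Also $\mathcal B(f^k,g^k)\le\epsilon/4+o(1)$. Hence (15) and (16) again give $h^\top Sh\ge1$ and $|h-h_0|\to0$. With probability tending to one, all these stages retain $\rho$, and then $|\hat\rho-\rho|\le3\epsilon$. This proves consistency. ∎

## Proof of Theorem 4

Let $\theta=(\theta',\theta'')$ and $f^k,g^k$ be as constructed in the proof of Lemma 1. Put

$$
h=\big((\sqrt{w_j}\,\theta'_j)_j,(\sqrt{w_j}\,\theta''_j)_j\big).
$$

Then $|h|\le C$, $f_h=\varepsilon^{-1/2}f^k$ and $g_h=\varepsilon^{-1/2}g^k$. By the choice of weights, (F3) and Theorem 3(ii),

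$$
\tau=O(\log^{-4}n),\qquad \eta\le\delta_n\log^{-2}n,\qquad |z-\rho|/\varepsilon=O_{\mathbb P}(\log^{-3/2}n).\tag{18}
$$

Inside the bracket in (9), errors of order $o_{\mathbb P}(\log^{-2}n)$ are negligible.

*The initial transformations.* The scores with index $j<m$ are bounded by $\sqrt m$. Their joint sample covariance matrix therefore has error $O_{\mathbb P}(m^2/\sqrt{n_1})=o_{\mathbb P}(1/m)$ in operator norm. By (10), sample and population correlations of linear combinations differ by $o_{\mathbb P}(1/m)$, uniformly. Likewise, $\hat f$ and $\hat g$ have population variances $1+o_{\mathbb P}(1/m)$.

By (4) and (11), the block averages of $f$ and $g$ at level $\log_2m$ have correlation at least $\rho-Cm^{-2s}$. Since $(\hat f,\hat g)$ maximizes the sample correlation and $s\le 1/2$, we obtain $\mathcal B(\hat f,\hat g)=O_{\mathbb P}(m^{-2s})$.

Write $\hat f=\alpha f+f_\perp$ and $\hat g=\alpha'g+g_\perp$, with $f_\perp$ uncorrelated with $f$ and $g_\perp$ uncorrelated with $g$. Optimality implies $\operatorname{Cov}(f,g_\perp)=\operatorname{Cov}(f_\perp,g)=0$. Hence

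$$
\mathcal B(\hat f,\hat g)\ge\rho\,(\alpha-\alpha')^2+(\rho-\rho_2)(\operatorname{Var}f_\perp+\operatorname{Var}g_\perp).
$$

A common change of sign of $\hat f$ and $\hat g$ does not affect the estimators. After such a change, (3) gives

$$
\operatorname{Var}(\hat f-f)+\operatorname{Var}(\hat g-g)=O_{\mathbb P}(m^{-2s}).
$$

By (10) and (F4), $|\hat\theta-\theta|^2=O_{\mathbb P}(m^{-2s})$. Treating $j<m$ and $j\ge m$ separately, we find

$$
|a-h|^2=O_{\mathbb P}(m^{1/2-2s}\log m)=O_{\mathbb P}(n^{-c}).\tag{19}
$$

Condition on the first three parts of the sample. With probability tending to one $\gamma\le1$, and then Proposition 2 bounds the second moment of $u^\top\Pi u'$ by $C|u|^2|u'|^2$. By (19), we may therefore replace $a$ by $h$ in (9).

*The mean.* By (5), $S=D-H$, where $H\succeq0$ is the matrix of the form $u\mapsto\mathcal B(f_u,g_u)$, and

$$
\|D\|\le b|z-\rho|/\varepsilon+2\eta=O_{\mathbb P}(\log^{-3/2}n).
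$$

By (4) and (F4), $h^\top Hh\le Ck^{-2s}/\varepsilon=O(n^{-c})$. We may assume $\|D\|\le1$, so that the spectrum of $S$ lies in $[-N,1]$.

Let $\chi(\lambda)=\max(\lambda,-1)$, $y=\chi(S)h$ and $G=h^\top Sy$. On the spectrum, $\lambda\chi(\lambda)=\min(\lambda^2,|\lambda|)$, and this dominates both $\chi(\lambda)^2$ and $|\lambda|\chi(\lambda)^2$. Thus $|y|^2\le G$ and

$$
y^\top Hy=y^\top Dy-y^\top Sy\le2G.
$$

By Cauchy–Schwarz,

$$
G=h^\top Dy-h^\top Hy\le\|D\|\,|h|\sqrt G+\sqrt{h^\top Hh}\,\sqrt{2G},
$$

and hence $G=O_{\mathbb P}(\log^{-3}n)$.

For $\lambda\in[-N,1]$ and $0\le t\le N$ we have

$$
0\le(1+\lambda/N)^N-1-\lambda\le\lambda\chi(\lambda),\qquad |(1+\lambda/N)^t-1|\le2|\chi(\lambda)|.
$$

The second inequality gives

$$
\max_{t\le N}|Q^th-h|^2\le4G.\tag{20}
$$

We also have $\operatorname{Var}f^k+\operatorname{Var}g^k=2+O(k^{-s})$. The first inequality, together with (5) and (18), then gives

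$$
h^\top Q^Nh-|h|^2=h^\top Sh+O(G)=\frac{2(\rho-z)}\varepsilon+o_{\mathbb P}(\log^{-2}n).\tag{21}
$$

*The fluctuation.* By (8),

$$
h^\top(\Pi-Q^N)h=\frac1N\sum_{t=1}^N(Q^{N-t}h)^\top(W_t-S)\,Q^{t-1}h+O_{\mathbb P}(\tau).
$$

The summands are conditionally independent and centred. By (7) and (20), replacing both outer vectors by $h$ causes an error with conditional variance $O(\tau G)$. This error and the term $O_{\mathbb P}(\tau)$ are both $o_{\mathbb P}(\log^{-2}n)$. Combining this with (9) and (21), we obtain

$$
\tilde\rho-\rho=\frac1N\sum_{t=1}^N\big(\Psi_n(X_t,Y_t)-\mathbb E\Psi_n\big)+o_{\mathbb P}(n^{-1/2}),\tag{22}
$$

where the sum runs over the fourth part of the sample and

$$
\Psi_n=f^kg^k-\frac z2\big((f^k)^2+(g^k)^2\big).
$$

*The limit.* Apply (11) to the ordinary dyadic intervals. The difference $d_l$ between the averages of $f$ at levels $l+1$ and $l$ is constant on intervals of length $2^{-l-1}$, so

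$$
\|d_l\|_4\le2^{(l+1)/4}\|d_l\|_2\le C2^{l(1/4-s)}.
$$

These bounds are summable, and hence $f\in L_4$.

Averaging over the pilot cells is a contraction of $L_4$. Their mesh tends to zero and continuous functions are dense, so $E_Lf\to f$ in $L_4$. The function $f^k$ differs from $E_Lf$ by the constant $\mathbb Ef^k(X)$, whose modulus is at most $|\theta'|\sqrt{\delta_n}$ by (F3). Thus $f^k\to f$ in $L_4$, and similarly $g^k\to g$.

It follows that $\sigma^2<\infty$ and that $\Psi_n\to\Psi$ in $L_2(P)$, in probability. We may therefore replace $\Psi_n$ by $\Psi$ in (22). Since $\mathbb E\Psi=0$ and $N/n\to1$, the expansion and the central limit theorem follow.

Finally, (13) gives $\mathbb E(u^\top\xi)^4\le C\varepsilon^{-2}|u|^4$. Taking $u=a-h$ shows that $\|\hat f-f^k\|_4\le C|a-h|$, and the same holds for $\hat g$. By (19), the function defining $\hat\sigma^2$ converges to $\Psi$ in $L_2(P)$, in probability. It is independent of the fourth part of the sample, so Markov's inequality and the law of large numbers give $\hat\sigma^2\to\sigma^2$. ∎

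## Proofs of Theorems 5 and 6

We use Le Cam's argument. Suppose that two laws of the sample, or two mixtures of such laws, have total variation distance at most $1/2$, and that $\rho$ takes values at distance $\Delta$ under them. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them.

*Bounded densities.* We work in dimension $d$ and use the classical random-sign construction for quadratic functionals (cf. Birgé and Massart, 1995). Let $e$ be smooth, with compact support in $(\frac12,1)\times(0,1)^{d-1}$, $\int e=0$ and $\int e^2=1$. For a small function $u$ with $\int u=0$, the density

$$
1+u(x)e(y)
$$

has uniform margins, $\rho=\|u\|_2$, $\rho_2=0$ and optimal pair $(u/\|u\|_2,e)$.

Fix $a_0>0$ with $a_0\|e\|_\infty^2\le1/4$. The choices $u=a_0e$ and $u=(a_0+c/\sqrt n)e$ have $\chi^2$-divergence $O(c^2/n)$ per observation. For small $c$ this gives the lower bound $n^{-1/2}$.

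Next let $\varphi$ be smooth, with compact support in $(0,1)^d$, $\int\varphi=0$ and $\int\varphi^2=1$. For an even integer $M$, divide the half $\{x_1<1/2\}$ of the unit cube into $M^d/2$ cubes with lower corners $j/M$. For independent uniform signs $\sigma_j$ put

$$
u_\sigma(x)=a_0e(x)+M^{-s}\sum_j\sigma_j\varphi(Mx-j).
$$

The $H^s$-norms of these functions are bounded, by scaling at integer orders and interpolation. For $d=1$ this implies (2). For large $M$ the densities lie in $[1/2,3/2]$, and $\rho^2=a_0^2+M^{-2s}/2$.

Consider the likelihood ratio of the mixture with respect to the law given by $u=a_0e$. With $\sigma'$ an independent copy of $\sigma$, its second moment is

$$
\mathbb E\Big(1+M^{-2s-d}\sum_j\sigma_j\sigma_j'\Big)^n\le\big(\cosh(nM^{-2s-d})\big)^{M^d/2}\le\exp\big(n^2M^{-4s-d}/4\big).
$$

Take the smallest even $M$ with $M^{4s+d}\ge n^2$. The total variation distance is then at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$, while $\Delta\ge cn^{-4s/(4s+d)}$. This proves Theorem 5(ii) and the lower bound in Theorem 6.

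*The lower bound $n^{-2s}$ for $s<1/4$.* Give $x\in(0,1)$ the sign of $x-\frac12$, and give it level $l\geq 0$ if $2^{-l-2}<\min(x,1-x)\le2^{-l-1}$. Level $l$ has mass $\pi_l=2^{-l-1}$. Choose $L$ with $4n\le2^L<8n$, and set

$$
r_1=2^{1/2-s},\qquad \vartheta=2^{-2sL},\qquad r_0=\frac{r_1(1-\vartheta)}{1-\vartheta r_1^2/2}.
$$

For large $n$ we have $1<r_0<r_1<\sqrt2$ and $r_1-r_0\ge c\vartheta$.

Define $P_0$ as follows. The levels of $X$ and $Y$ are consecutive states of a stationary chain. It moves from $l$ to $l+1$ with probability $1/6$, from $l\ge1$ to $l-1$ with probability $1/3$, and otherwise stays put. This chain is reversible with respect to $\pi$.

The sign of $X$ is uniform and independent of the levels, and $Y$ has the same sign, with one exception. If both levels are zero, the sign of $Y$ is redrawn uniformly with probability $\frac25(1-1/r_0)$. Given levels and signs, $X$ and $Y$ are independent and uniform on their cells.

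Define $P_1$ in the same way, but also redraw the sign of $Y$ whenever one of the two levels is at least $L$. Both laws have uniform margins. The total variation distance of their $n$-fold products is at most $2n2^{-L}\le1/2$.

The conditional expectation operator annihilates functions with mean zero on every cell. On the remaining functions it splits into an even part, acting on functions of the level, and an odd part, acting on the sign times a function of the level. Put

$$
\lambda(r)=\frac12+\frac r6+\frac1{3r}.
$$

This function satisfies $\lambda(r)=\lambda(2/r)$ and has negative derivative on $[1,\sqrt2)$.

The even part is the transition operator of the chain. It is positive semidefinite because all holding probabilities are at least $1/2$. If $u_0=0$, the triangle inequality gives

$$
\Big(\sum_l\pi_l(u_{l+1}-u_l)^2\Big)^{1/2}\ge(\sqrt2-1)\Big(\sum_l\pi_lu_l^2\Big)^{1/2}.
$$

Applying this to $u-u_0$ shows that the spectral gap is at least $(\sqrt2-1)^2/6$. On centred functions, the even part therefore has norm at most $\lambda(\sqrt2)$.

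Under $P_0$, the odd part maps $u$ to

$$
\tfrac12u_l+\tfrac16u_{l+1}+\tfrac13u_{l-1},\qquad\text{with the convention } u_{-1}=u_0/r_0.
$$

It has the positive, square-integrable eigenfunction $r_0^l$, with eigenvalue $\lambda(r_0)$. Under $P_1$ the same operator is restricted to the levels $l<L$. The sequence

$$
u_l=r_1^l-\vartheta(2/r_1)^l
$$

is positive for $l<L$, vanishes at $l=L$ and satisfies $u_{-1}=u_0/r_0$. Extended by zero, it is an eigenfunction with eigenvalue $\lambda(r_1)$.

Both odd parts are self-adjoint with nonnegative kernels, so by Schur's test these eigenvalues are their norms. They exceed $\lambda(\sqrt2)$ and are thus the maximum correlations of $P_0$ and $P_1$. Their difference is at least $c\vartheta\ge cn^{-2s}$.

It remains to check (2). For large $n$, both eigenfunctions satisfy $0\le u_l\le r_1^l$ and $u_0\ge1/2$. Given $h$, cut the corresponding function at the level $l_h=\lceil\log_2(1/h)\rceil$. The part beyond this level has squared norm at most

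$$
\sum_{l>l_h}\pi_lr_1^{2l}\le Ch^{2s}.
$$

The other part is a step function. A jump of size $t$ contributes at most $t\sqrt h$ to its modulus, which is therefore at most

$$
C\sqrt h\sum_{l\le l_h}r_1^l\le Ch^s.
$$

Since the variances are bounded below, $P_0$ and $P_1$ belong to $\mathcal P(s,R)$ for large $R$. This completes the proof of Theorem 5.

*The upper bound in Theorem 6.* Order the non-constant functions of the real orthonormal trigonometric basis on $[-1,2]^d$ by increasing frequency. Define $\phi_j$ and $\psi_j$, $j<k$, by subtracting from them their means over the $X$-values and the $Y$-values of the pilot sample, respectively.

These scores are uniformly bounded, which gives (F2). The average of $(\mathbb E\phi_j(X))^2$ over pilot samples is $O(1/(kq))$, so (F3) follows as in Lemma 1. Bessel's inequality gives $\operatorname{Var}\sum_ja_j\phi_j(X)\le K|a|^2$. Together with (F3), this proves (F1).

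Multiply the $H^s$-extension of an optimal transformation by a fixed smooth function that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. The Fourier coefficients of the product satisfy $\sum_jj^{2s/d}\theta_j^2\le CR^2$. Since the marginal densities are bounded, (F4) holds for the optimal pair with $s/d$ in place of $s$, and with $b$ depending on $d,s,K$.

The proof of Theorem 3(ii) uses only these four properties. It therefore applies whenever $s/d>1/4$. ∎

## References

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Breiman, L. and J. H. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80, 580–598.

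Burman, P. (1991). Rates of convergence for the estimates of the optimal transformations of variables. *Ann. Statist.* 19, 702–723.

Christensen, T. M. (2017). Nonparametric stochastic discount factor decomposition. *Econometrica* 85, 1501–1536.

Fukumizu, K., F. R. Bach and A. Gretton (2007). Statistical consistency of kernel canonical correlation analysis. *J. Mach. Learn. Res.* 8, 361–383.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Holzmann, H. and B. Klar (2023). Lancaster correlation – a new dependence measure linked to maximum correlation. arXiv:2303.17872.

Huang, S.-L. and X. Xu (2019). On the sample complexity of HGR maximal correlation functions for large datasets. arXiv:1907.00393.

Jain, P., C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford (2016). Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *Proceedings of the 29th Conference on Learning Theory*.

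Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* 23, 765–843.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

Lunde, R., P. Sarkar and R. Ward (2021). Bootstrapping the error of Oja's algorithm. *Advances in Neural Information Processing Systems* 34.

Oja, E. (1982). Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 267–273.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10, 441–451.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

Sarmanov, O. V. and Z. N. Bratoeva (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. *Theory Probab. Appl.* 12, 470–481.

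van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
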